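\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\E{\mathbb{E}\hskip1pt}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Es{\mathbb{E}^{*}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\one{\boldsymbol{1}}
\def\eps{\varepsilon}
\def\op{\mathrm{op}}
\def\dd{\,\mathrm{d}}
\def\cip{\stackrel{\mathcal{P}}\longrightarrow}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\Large\textbf{Powers of the Conditional Density in Random Linear Modulation: Exact Conditions, Exact Rates, and a Square-Root Threshold}}
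\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y_n=\Xi_n'X_n$, where $X_n\in\R^{d_n}$ is a random vector and $\Xi_n$ is an independent spherically symmetric modulator. Bagyan and Richards studied the convergence of the first $k$ moments of the conditional density of $Y_n|\Xi_n$, and they asked how fast $k$ may grow with $d_n$. For fixed $k$ and modulators that are normal scale mixtures, we determine the error of approximation up to constant factors that do not depend on the data or the dimension. This gives a necessary and sufficient condition for convergence, which also corrects their theorem. For growing $k$, we prove bounds whose constants do not depend on $k$ and, for Gaussian modulators, characterize the admissible orders of growth. The relative error can tend to zero only if $k=o(\sqrt{d_n})$, whatever the data. For centered log-concave data with covariance matrix $\Sigma_n$ of unit trace, it tends to zero if and only if $k^2\tr(\Sigma_n^2)\to0$, so all isotropic log-concave distributions attain the bound. We also find the limit at the threshold.

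\medskip\noindent
{\em Running head}: Powers of the Conditional Density.
\end{abstract}

\tableofcontents

\section{Introduction and motivation}
\label{sec_intro}

In random linear modulation, a signal $X_n\in\R^{d_n}$ is observed through the scalar $Y_n=\Xi_n'X_n$, where the modulator $\Xi_n$ is random and independent of $X_n$. This operation underlies projection pursuit and compressed sensing. The basic fact about it, which goes back to \citet{Sudakov} and \citet{DF}, is that $Y_n|\Xi_n$ is usually close to normal when $d_n$ is large. With $\widetilde X_n$ an independent copy of $X_n$, the customary assumptions are
\begin{equation}
\label{eq_C12}
\|X_n\|^2\cip\sigma^2>0,\qquad X_n'\widetilde X_n\cip0 .
\end{equation}

Weak convergence is well understood; see \citet{vW}, the necessary and sufficient conditions of \citet{DZ}, and the quantitative results of \citet{Meckes} and \citet{BCG}. Less is known about densities. \citet{HL} and \citet{Leeb} studied them, in work on conditional moments, by expanding functions of the Gram matrix of a few copies of the data. \citet{Reeves} computed the variance of the conditional density after the addition of Gaussian noise. For isotropic log-concave data, \citet{K07} and \citet{EK} obtained pointwise normal approximations with relative error $O(d_n^{-c})$, for a small constant $c>0$.

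The closest work to ours is that of \citet{BR}, which extends \citet{Bagyan}. By a theorem of \citet{Schoenberg}, their modulators have the form $\Xi_n=VZ_n$, where $Z_n\sim\cN_{d_n}(0,I_{d_n})$ and $V>0$ is independent of $Z_n$; they require $V$ to have finite negative moments of all orders. Let $\phi_v$ be the $\cN_1(0,v^2)$ density, and let $A_{n,k}$ be the Gram matrix of $k$ independent copies of $X_n$. Their main result on densities, Theorem 4.3, states that
\begin{equation}
\label{eq_BR}
\lim_{n\to\infty}\E\big[f_{Y_n|\Xi_n}(y)^j\big]=\E\big[\phi_{\sigma V}(y)^j\big],
\qquad y\in\R,\quad j=1,\ldots,k,
\end{equation}
under \eqref{eq_C12}, an integrability condition on the characteristic function of $X_n$, and the finiteness of $\E(\det A_{n,k})^{-1/2}$ for some $n$. Their Theorem 4.5 bounds the error by a multiple of $(\E\|A_{n,j}-\sigma^2I_j\|^2)^{1/2}$, which is at least of order $d_n^{-1/2}$ when $j\ge2$. In their Section 7 they ask whether powers can be replaced by smooth functions, and how fast $k$ may increase with $d_n$. We find the exact hypothesis and the exact rate for \eqref{eq_BR}, and we answer these two questions for the density.

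In Section \ref{sec_prelim}, we introduce a quantity $\eps(k)$ that is computed from the data alone. In Section \ref{sec_fixed}, we show that, for fixed $k\ge2$, the uniform error in \eqref{eq_BR} is of exact order $\eps(k)$. It follows that \eqref{eq_BR} holds if and only if
$$
\|X_n\|\cip\sigma\qquad\text{and}\qquad\limsup_{n\to\infty}\E(\det A_{n,k})^{-1/2}\le\sigma^{-k}.
$$
The hypotheses of \citet[Theorem 4.3]{BR} do not imply this condition, and Example \ref{ex_counter} shows that their theorem needs it as a correction.

Section \ref{sec_growing} contains the main result, Theorem \ref{thm_main}, which bounds the relative error from above and below in terms of $\eps(\cdot)$, with constants free of $k$. It shows that $k=o(\sqrt{d_n})$ is always necessary, and it yields an error bound for every spherically symmetric modulator, including the uniform distribution on a sphere. Term-by-term expansion in the Gram matrix loses factors exponential in $k$, so we use two other devices. For the upper bound, a thinning argument transfers the singularity of the Gram determinant from an arbitrary point $y$ to the origin. For the lower bound, we study the mean projection onto the span of a sample weighted by its inverse volume.

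In Section \ref{sec_examples}, we solve the growth problem explicitly for log-concave data and every modulator considered by Bagyan and Richards. Section \ref{sec_conclusions} lists some questions that remain open.

\section{Moments of the probability density function of \texorpdfstring{$\boldsymbol{Y|\Xi}$}{Y given Xi}}
\label{sec_prelim}

\subsection{Regularity conditions and preliminary results}

We omit the index $n$ from nonasymptotic statements and from proofs. On replacing $X$ by $X/\sigma$ we may take $\sigma=1$, and we do so from now on. Except in Corollary \ref{cor_sphere}, $\Xi=VZ$, where $V>0$, $Z\sim\cN_d(0,I_d)$, and $X$ are independent, and the law of $V$ does not depend on $n$. We write $\phi=\phi_1$, $p_A$ for the $\cN_j(0,A)$ density, $\one=(1,\ldots,1)'$, $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_\op$ for the operator norm. The positive constants $c,C$ may change from line to line, and are absolute unless a dependence is indicated.

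Let $S=1/\|X\|$ and $\Theta=SX$, and let $(X^{(i)},S_i,\Theta_i)$, $i\ge1$, be independent copies of $(X,S,\Theta)$. Denote by $A_j$ and $B_j$ the Gram matrices of $X^{(1)},\ldots,X^{(j)}$ and of $\Theta_1,\ldots,\Theta_j$, respectively. Our only standing assumption on the data is that
\begin{equation}
\label{eq_standing}
\E(\det A_2)^{-1/2}<\infty ,
\end{equation}
with no uniformity in $n$. It serves to define the conditional density at each point; see also Remark \ref{rem_standing}. By Hadamard's inequality, it implies that $s=\E S<\infty$.

Let $\Es$ denote expectation when the law of each copy of $X$ is reweighted by $S/s$, and define
$$
D_j=(\det B_j)^{-1/2},\qquad
\Delta_j=\Es D_j=s^{-j}\,\E(\det A_j)^{-1/2},\qquad
\Omega=\Es(\Theta\Theta').
$$
Here $D_0=D_1=1$. If $P$ is the orthogonal projection onto the span of $\Theta_1,\ldots,\Theta_j$ and $P^\perp=I_d-P$, then
\begin{equation}
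\label{eq_recursion}
D_{j+1}=D_j/\|P^\perp\Theta_{j+1}\|\ge D_j .
\end{equation}
Thus adding a vector to a sample never decreases $D$. Since $(1-x)^{-1/2}\ge1+x/2$,
\begin{equation}
\label{eq_Omega}
\|\Omega\|^2=\Es(\Theta_1'\Theta_2)^2\le2(\Delta_2-1).
\end{equation}
With $\mu=\E\Theta$, $\alpha=|s-1|$, and $\beta=\E\min\{(S-1)^2,|S-1|\}$, we set
\begin{equation}
\label{eq_eps}
\eps(k)=(\Delta_k-1)+k^2\|\mu\|^2+k(\alpha+\beta).
\end{equation}
The three terms measure the departures of a sample of size $k$ from orthogonality, from being centered, and from having unit lengths. The function $\eps(\cdot)$ is nondecreasing.

We write $f$ for $f_{Y|\Xi}$ in the Gaussian case $\Xi=Z$, and put
$$
m_j(y)=\E[f(y)^j],\qquad r_j(y)=m_j(y)/\phi(y)^j .
$$
Formula \eqref{eq_moment} below appears in \citet{BR}; it is also the classical moment formula for Gaussian local times \citep{GH}.

\begin{lemma}
\label{lem_moment}
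For each $y$, $\E[\phi_h(y-\Xi'X)\,|\,\Xi]$ converges in probability as $h\to0$. The limit, $f_{Y|\Xi}(y)$, is a version of the conditional density, and it agrees almost surely with the continuous version when there is one. Moreover,
\begin{equation}
\label{eq_scaling}
\E\big[f_{Y|\Xi}(y)^j\big]=\E\big[V^{-j}m_j(y/V)\big],\qquad r_j(0)=s^j\Delta_j,
\end{equation}
whether or not these quantities are finite. If $\Delta_j<\infty$ then, with $a=(yS_1,\ldots,yS_j)'$,
\begin{equation}
\label{eq_moment}
m_j(y)=\E p_{A_j}(y\one)=\E\big[S_1\cdots S_j\,p_{B_j}(a)\big].
\end{equation}
Finally,
\begin{equation}
\label{eq_bH}
\begin{aligned}
b(y)&:=\E[f(y)Z]=\E[yS^2\phi(yS)\,\Theta],\\
H(y)&:=\E[f(y)(ZZ'-I_d)]=\E[S\phi''(yS)\,\Theta\Theta'].
\end{aligned}
\end{equation}
\end{lemma}

\begin{remark}
\label{rem_standing}
Assumption \eqref{eq_standing} loses nothing in the setting of \citet{BR}. Suppose that $d\ge3$, that $X$ has a density $p$, and that $f$ has a continuous version with $\E[f(0)^2]<\infty$. The restriction of the law of $X$ to $\{x:p(x)\le i,\ \|x\|\le i\}$ satisfies \eqref{eq_standing}, and its conditional density at $0$ is at most $f(0)$. Applying \eqref{eq_moment} to it and letting $i\to\infty$ gives \eqref{eq_standing} for $X$.
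\end{remark}

\begin{lemma}
\label{lem_elementary}
Let $\cG=\{|S-1|\le1/2\}$ and $b_\cG(y)=\E[yS^2\phi(yS)\Theta;\cG]$. For all $y\in\R$:
\begin{enumerate}[label={\rm(\roman*)},nosep]
\item $|m_1(y)-\phi(y)|\le C(\alpha+\beta)$ and $\E[1+S;\cG^c]\le C\beta$.
\item Both $b(y)$ and $b_\cG(y)$ are within $C\big(\beta+(s\beta\|\Omega\|_\op)^{1/2}\big)$ of $y\phi(y)\mu$.
\item If $j\ge2$ and $\Delta_j<\infty$, then
$$
\Big|m_j(y)-m_1(y)^j-\tbinom j2m_1(y)^{j-2}\|b(y)\|^2\Big|\le C_j\,s^j(\Delta_j-1).
$$
\end{enumerate}
\end{lemma}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{lem_moment}]
First let $\Xi=Z$, and write $f_h=\E[\phi_h(y-Z'X)|Z]$. By Tonelli's theorem,
$$
\E\prod_{i=1}^jf_{h_i}=\E p_{A_j+\diag(h_1^2,\ldots,h_j^2)}(y\one),
$$
and the integrand is at most $(2\pi)^{-j/2}(\det A_j)^{-1/2}$. If $\Delta_j<\infty$, this expectation therefore tends to $\E p_{A_j}(y\one)$ as all $h_i\to0$. For $j\ge2$ we have $|f_h-f_l|^j\le(f_h-f_l)^2(f_h+f_l)^{j-2}$, and expanding the right-hand side shows that its mean tends to $0$ as $h,l\to0$. Hence $f_h$ converges in $L^j$ and \eqref{eq_moment} holds.

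By \eqref{eq_standing}, this applies with $j=2$, and the $L^2$ norms are bounded in $y$. The convergence thus also holds in $L^2(\P\otimes\mathrm dy)$ on bounded intervals, which identifies the limit as the conditional density. At a point of continuity of a density, its Gaussian smoothings converge to its value. For \eqref{eq_bH}, put $R=(\|X\|^2+h^2)^{1/2}$. Gaussian integration by parts gives $\E[f_hZ]=-\E[\phi_R'(y)X]$ and $\E[f_h(ZZ'-I_d)]=\E[\phi_R''(y)XX']$. Both integrands have norm at most $CS$, so we may let $h\to0$.

Next we show that $m_j(0)<\infty$ implies $\Delta_j<\infty$. Write $Z=\sqrt{1-u}\,Z_1+\sqrt u\,Z_2$ with $Z_1,Z_2$ independent and standard normal. Letting $h\to0$ in $\E[f_h|Z_1]$ gives
$$
\E[f(0)|Z_1]=\E\big[\phi_{\sqrt u\|X\|}(\sqrt{1-u}\,Z_1'X)\,\big|\,Z_1\big].
$$
The $j$th moment of this variable is $(2\pi)^{-j/2}\,\E\det((1-u)A_j+u\diag A_j)^{-1/2}$, and it is at most $m_j(0)$ by Jensen's inequality. Now let $u\to0$ and apply Fatou's lemma.

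For general $V$, condition on $V=v$; then $f_{Y|\Xi}(y)=v^{-1}f(y/v)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_elementary}]
(i) We have $m_1(y)=\E[S\phi(yS)]$. With $a=yx$, the first two derivatives of $x\mapsto x\phi(yx)$ are $(1-a^2)\phi(a)$ and $x^{-1}(a^4-3a^2)\phi(a)$. Uniformly in $y$, the first is bounded for $x>0$ and the second for $x\ge1/2$. Taylor expansion at $x=1$ gives the first claim. On $\cG^c$ we have $1+S\le5|S-1|\le10\min\{(S-1)^2,|S-1|\}$, which gives the second.

(ii) Since $|yS^2\phi(yS)|\le CS$, the event $\cG^c$ contributes at most $C\beta$ to each of $b(y)$ and $y\phi(y)\mu$. The function $x\mapsto yx^2\phi(yx)$ has the bounded derivative $(2a-a^3)\phi(a)$. So, in the direction of a unit vector $u$, the contributions of $\cG$ differ by at most
$$
C\,\E\big[|S-1|\,|u'\Theta|;\cG\big]\le C\beta^{1/2}(2s\,u'\Omega u)^{1/2}.
$$

(iii) Let $B=(\rho_{il})$ be a nonsingular $j\times j$ correlation matrix with eigenvalues $\lambda_i$, and let $D=(\det B)^{-1/2}$. Then
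$$
2(D-1)\ge2\log D=\sum_i(\lambda_i-1-\log\lambda_i)\ge c\min\{1,\|B-I_j\|^2\}.
$$
By Fourier inversion, $\partial p_B(a)/\partial\rho_{il}=\partial^2p_B(a)/\partial a_i\partial a_l$, and each derivative of $p_B(a)$ with respect to $B$ is bounded on $\{\|B-I_j\|\le1/2\}$, uniformly in $a$. On that set, Taylor's theorem gives
$$
\Big|p_B(a)-\Big(1+\sum_{i<l}\rho_{il}a_ia_l\Big)\prod_i\phi(a_i)\Big|\le C_j(D-1).
$$
Off that set the same inequality holds, because the left-hand side is at most $C_jD$ and $D\le C(D-1)$. Substitute into \eqref{eq_moment} and use $\rho_{il}=\Theta_i'\Theta_l$.
\end{proof}

\section{Powers of fixed degree}
\label{sec_fixed}

\subsection{The exact rate and the exact condition}

\begin{theorem}
\label{thm_fixed}
Let $k\ge2$ and $\E V^{-k}<\infty$, and put
$$
\delta(k)=\max_{1\le j\le k}\ \sup_{y\in\R}\Big|\E\big[f_{Y|\Xi}(y)^j\big]-\E\big[\phi_V(y)^j\big]\Big| .
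$$
There are constants $c,C$, depending only on $k$ and the law of $V$, such that
$$
c\min\{1,\eps(k)\}\le\min\{1,\delta(k)\}\le C\eps(k).
$$
If $\eps(k)\le1$, then also $\sup_y\E|f_{Y|\Xi}(y)-\phi_V(y)|^k\le C\eps(k)$.
\end{theorem}

The assumption on $V$ says only that $\E[\phi_V(0)^k]$ is finite.

\begin{corollary}
\label{cor_fixed}
Let $k\ge2$ and $\E V^{-k}<\infty$. The following are equivalent:
\begin{enumerate}[label={\rm(\alph*)},nosep]
\item The convergence \eqref{eq_BR} holds, with $\sigma=1$.
\item $\|X_n\|\cip1$ and $\limsup_n\E(\det A_{n,k})^{-1/2}\le1$.
\item $\eps_n(k)\to0$.
\item $\sup_y\E|f_{Y_n|\Xi_n}(y)-\phi_V(y)|^k\to0$.
\end{enumerate}
When they hold, $\E\Psi(f_{Y_n|\Xi_n}(y))\to\E\Psi(\phi_V(y))$ for every $y$ and every continuous function $\Psi$ on $[0,\infty)$ such that $\Psi(x)=O(x^k)$ as $x\to\infty$.
\end{corollary}

Corollary 4.4 of \citet{BR} concerns pointwise convergence in $p$th mean for $V=1$ and $p<2\lfloor k/2\rfloor$. Part (d) is uniform in $y$, allows every $V$, and reaches $p=k$. The last assertion shows that the passage to smooth functions of polynomial growth does not require $k$ to increase.

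\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm_fixed}]
Constants here may depend on $k$ and $V$. Suppose that $\eps(k)\le1$. Then $s\le2$, and Lemma \ref{lem_elementary}(ii) gives $\|b(y)\|^2\le C(\|\mu\|^2+\beta)$. By parts (i) and (iii) of that lemma, $|m_j(y)-\phi(y)^j|\le C\eps(k)$ for all $y$ and $j\le k$. Expanding the right-hand side of $|f-\phi|^k\le(f-\phi)^2(f+\phi)^{k-2}$ then gives $\E|f(y)-\phi(y)|^k\le C\eps(k)$. Both upper bounds follow by conditioning on $V$.

For the lower bound, we may assume that $\delta=\delta(k)$ is smaller than a suitable constant. Taking $y=0$ in \eqref{eq_scaling} gives $|s^j\Delta_j-1|\le C\delta$ for $j\le k$. Hence $\alpha\le C\delta$ and $\Delta_k-1\le C\delta$.

Let $q(x)=\E[x(x^2+V^2)^{-1/2}]$, so that $\E e^{-Y^2/2}=\E q(S)$. Integrating the bound for $j=1$ against $e^{-y^2/2}$ yields $|\E q(S)-q(1)|\le C\delta$. Since $q''$ is continuous and negative on $(0,\infty)$,
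$$
q(1)+q'(1)(x-1)-q(x)\ge c\min\{(x-1)^2,|x-1|\},\qquad x>0 .
$$
Therefore $\beta\le C\delta$. Finally, the bound for $j=2$ and $y=1$, together with Lemma \ref{lem_elementary}(i,iii), gives $\E[V^{-2}\|b(1/V)\|^2]\le C\delta$. By Lemma \ref{lem_elementary}(ii), $\|\mu\|^2\,\E[V^{-4}\phi(1/V)^2]\le C\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_fixed}]
Recall that $\E(\det A_k)^{-1/2}=s^k\Delta_k$; thus (c) implies (b). Under (b), Fatou's lemma gives $\liminf s\ge1$. As $\Delta_k\ge1$, it follows that $s\to1$ and $\Delta_k\to1$, and then $\E|S-1|\to0$ by Scheff\'e's lemma. Also $\|\mu\|\le s\|\Omega\|_\op^{1/2}+\E|S-1|\to0$ by \eqref{eq_Omega}. This proves (c).

Theorem \ref{thm_fixed} shows that (c) implies (d). By uniform integrability, (d) implies the assertion about $\Psi$, and in particular (a). Under (a), we have $\Delta_k<\infty$ for large $n$, so by \eqref{eq_scaling} and \eqref{eq_moment} each moment in \eqref{eq_BR} is a nonnegative, nonincreasing function of $|y|$. Its limit is continuous and vanishes at infinity. The convergence is therefore uniform, and Theorem \ref{thm_fixed} gives (c).
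\end{proof}

\section{Powers of growing degree}
\label{sec_growing}

\subsection{Convergence properties and the square-root threshold}

When $k\to\infty$, the absolute error in \eqref{eq_BR} is not informative, because a change of units multiplies it by the $k$th power of a constant. We therefore work with relative errors. The following is our main result; none of its constants depends on $k$, $d$, or the laws of $X$ and $V$.

\begin{theorem}
\label{thm_main}
Let $k\ge1$.
\begin{enumerate}[label={\rm(\roman*)}]
\item For each $U>0$ there are constants $c_U,C_U$ and an integer $L_U$ such that, if $\eps(L_Uk)\le c_U$, then
$$
\sup_{|y|\le U}|r_k(y)-1|\le C_U\,\eps(L_Uk).
$$
\item There are absolute constants $c,C,L$ such that, if $\eps(Lk)\le c$ and $\E V^{-k}<\infty$, then
\begin{equation}
\label{eq_uniform}
\sup_{y\in\R}\Big|\E\big[f_{Y|\Xi}(y)^k\big]-\E\big[\phi_V(y)^k\big]\Big|\le C\,\eps(Lk)\,\E\big[\phi_V(0)^k\big].
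\end{equation}
\item Conversely,
$$
\min\{1,\eps(k)\}\le C\max_{1\le j\le2k}\ \max_{y\in\{0,1,2\}}|r_j(y)-1| .
$$
\item $r_{2k}(0)\ge r_k(0)^2\exp\{k^2/(2d)\}$.
\end{enumerate}
\end{theorem}

Suppose, as in \citet{BR}, that all negative moments of $V$ are finite. Call a sequence of integers $k_n\ge2$ \emph{admissible} if
$$
\lim_{n\to\infty}\ \max_{1\le j\le k_n}\left|\frac{\E[f_{Y_n|\Xi_n}(y)^j]}{\E[\phi_V(y)^j]}-1\right|=0
\qquad\text{for every }y\in\R .
$$
For a constant sequence, this is \eqref{eq_BR}.

\begin{corollary}
\label{cor_growth}
{\rm(a)} For all data and all $V$, an admissible sequence satisfies $k_n=o(\sqrt{d_n})$.

{\rm(b)} For Gaussian modulators, $\{Lk_n\}$ is admissible for every integer $L\ge1$ if and only if $\eps_n(Lk_n)\to0$ for every integer $L\ge1$. This condition is also sufficient whenever $V$ is bounded away from $0$.
\end{corollary}

Theorem \ref{thm_lc} will show that (a) cannot be improved. The bound \eqref{eq_uniform} extends beyond normal scale mixtures.

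\begin{corollary}
\label{cor_sphere}
Theorem \ref{thm_main}{\rm(ii)} holds for every spherically symmetric modulator $\Xi$, with $V=\|\Xi\|/\sqrt d$.
\end{corollary}

\subsection{Proofs}

We begin with the behavior at the origin. If $\Delta_i<\infty$, let $\Q_i$ be the law of $(\Theta_1,\ldots,\Theta_i)$ defined by $\E_{\Q_i}(\cdot)=\Es(\,\cdot\,D_i)/\Delta_i$. Let $P$ be the orthogonal projection onto the span of these vectors, and put $\bar P_i=\E_{\Q_i}P$.

\begin{lemma}
\label{lem_projection}
If $\Delta_i<\infty$, then $\Delta_{2i}/\Delta_i^2\ge\exp(\|\bar P_i\|^2/2)\ge\exp\{i^2/(2d)\}$.
\end{lemma}

\begin{proof}
Split a sample of size $2i$ into halves, and mark with a tilde the quantities belonging to the second half. Let the columns of $O$ be an orthonormal basis of the range of $P$. By the Schur complement formula and the inequality $1-x\le e^{-x}$,
$$
\det B_{2i}=\det B_i\,\det\widetilde B_i\,\det(I_i-O'\widetilde PO)\le\det B_i\,\det\widetilde B_i\,\exp\{-\tr(P\widetilde P)\}.
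$$
So $\Delta_{2i}/\Delta_i^2\ge\E_{\Q_i\otimes\Q_i}\exp\{\tr(P\widetilde P)/2\}$, and Jensen's inequality gives the first claim. The second follows from $\tr\bar P_i=i$.
\end{proof}

The next lemma shows that control of $2k$ moments gains a factor $k^{-2}$ in the second moment.

\begin{lemma}
\label{lem_gain}
Suppose that $\lambda>0$ and $|\lambda^j\Delta_j-1|\le\delta\le1/500$ for all $j\le2k$. Then
$$
\tfrac12\|\Omega\|^2\le\Delta_2-1\le40\,\delta/k^2 .
$$
\end{lemma}

\begin{proof}
Put $i=k-1$ and $\gamma=\Delta_{i+2}/\Delta_i-(\Delta_{i+1}/\Delta_i)^2$. The variable $W=\lambda f(0)/(s\phi(0))$ has moments $\E W^j=\lambda^j\Delta_j$, and $\lambda^2\gamma$ is its variance under the law weighted by $W^i/\E W^i$. By the arithmetic-geometric mean inequality,
$$
|W^k-1|=|W-1|\sum_{l=0}^{k-1}W^l\ge k\,|W-1|\,W^{i/2}.
$$
Since $\E(W^k-1)^2\le3\delta$, we obtain
\begin{equation}
\label{eq_gamma}
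\gamma\le\frac{\E[W^i(W-1)^2]}{\lambda^2\,\E W^i}\le\frac{3\delta}{(1-\delta)^3k^2}.
\end{equation}
In view of \eqref{eq_Omega}, it remains to prove that $\Delta_2-1\le13\gamma$.

By Lemma \ref{lem_projection}, $\|\bar P_i\|^2\le2\log\{(1+\delta)/(1-\delta)^2\}\le1/64$. Draw $P$ under $\Q_i$ and, independently, two directions $\Theta,\widetilde\Theta$ under $\Es$. Set
$$
w=1/\|P^\perp\Theta\|,\qquad\widetilde w=1/\|P^\perp\widetilde\Theta\|,\qquad
\rho=w\widetilde w\,\Theta'P^\perp\widetilde\Theta,\qquad
T=w\widetilde w\,\{(1-\rho^2)^{-1/2}-1\}.
$$
By \eqref{eq_recursion}, $\Delta_{i+2}/\Delta_i=\E_{\Q_i}\Es[w\widetilde w(1-\rho^2)^{-1/2}]$ and
$$
(\Delta_{i+1}/\Delta_i)^2=(\E_{\Q_i}\Es w)^2\le\E_{\Q_i}\Es(w\widetilde w).
$$
Hence $\gamma\ge\E_{\Q_i}\Es T$. We bound the nonnegative variable $T$ from below in two ways.

First, $T\ge\frac12(\Theta'P^\perp\widetilde\Theta)^2$. By Jensen's inequality with respect to $P$, and because $I_d-\bar P_i\succeq\frac12I_d$,
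$$
\gamma\ge\tfrac12\Es\big(\Theta'(I_d-\bar P_i)\widetilde\Theta\big)^2=\tfrac12\big\|\Omega^{1/2}(I_d-\bar P_i)\Omega^{1/2}\big\|^2\ge\tfrac18\|\Omega\|^2 .
$$

Second, let $D_2=\{1-(\Theta'\widetilde\Theta)^2\}^{-1/2}$. The quantity $w\widetilde w(1-\rho^2)^{-1/2}$ is the reciprocal of the area spanned by $P^\perp\Theta$ and $P^\perp\widetilde\Theta$. Projection does not increase area, so $T\ge D_2-w\widetilde w$. For fixed $\Theta$, Markov's inequality gives $\Q_i(\|P\Theta\|^2>1/2)\le2\|\bar P_i\|_\op\le1/4$. Thus, for fixed $\Theta,\widetilde\Theta$, we have $w\widetilde w\le2$ with probability at least $1/2$, and so $\gamma\ge\frac12\Es(D_2-2)_+$.

Finally, $(1-x)^{-1/2}-1\le4x/3$ on $[0,3/4]$, whence $D_2-1\le\frac43(\Theta'\widetilde\Theta)^2+(D_2-2)_+$. Taking expectations gives $\Delta_2-1\le(\frac{32}3+2)\gamma\le13\gamma$.
\end{proof}

For the upper bound we need two more lemmas. The first is the thinning argument.

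\begin{lemma}
\label{lem_thinning}
Let $0\le g\le M$, where $M\ge1$, and let $N\ge2Mk$. Then
$$
\Es\Big[(D_k-1)\prod_{i=1}^kg(X^{(i)})\Big]\le3\max\{1,\Es g\}^k\,(\Delta_N-1).
$$
\end{lemma}

\begin{proof}
The left-hand side increases with $g$. If $\Es g<1$, replace $g$ by the convex combination of $g$ and $M$ that has mean $1$; so we may assume that $\Es g\ge1$. Draw $N$ vectors under $\Es$, and retain each one, independently, with probability $g(X^{(i)})/M$. The number retained is binomial with mean at least $2k$, so by Cantelli's inequality it is at least $k$ with probability at least $1/3$. Given the set of retained indices, the retained vectors are independent with law reweighted by $g/\Es g$. By \eqref{eq_recursion}, the value of $D$ for the first $k$ of them is at most $D_N$. Hence
$$
\Delta_N-1\ge\tfrac13(\Es g)^{-k}\,\Es\Big[(D_k-1)\prod_{i=1}^kg(X^{(i)})\Big],
$$
which is the claim.
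\end{proof}

The second is a standard second-order concentration inequality; cf.\ \citet{AW} and \citet{BCG}. We include its short proof.

\begin{lemma}
\label{lem_gauss}
Let $F\in C^2(\R^d)$ satisfy $\|\nabla^2F\|\le h$ and $k\|\nabla^2F\|_\op\le1/5$ everywhere. Then
$$
\E\exp\{k(F(Z)-\E F(Z))\}\le\exp\big(3k^2\|\E\nabla F(Z)\|^2+13k^2h^2\big).
$$
\end{lemma}

\begin{proof}
The Maurey--Pisier inequality \citep[Theorem 2.2]{Pisier} states that, for a $C^1$ map $G$ between Euclidean spaces with $G(Z)$ integrable, a convex function $\Psi$, and an independent copy $\widetilde Z$ of $Z$,
$$
\E\Psi(G(Z)-\E G(Z))\le\E\Psi\big(\tfrac\pi2\,\mathrm dG(Z)\widetilde Z\big).
$$
With $G=F$, it bounds the expectation in the lemma by
$$
\E\exp(\pi^2k^2\|\nabla F\|^2/8)\le\exp(\pi^2k^2\|\E\nabla F\|^2/4)\ \E\exp(\pi^2k^2\|\nabla F-\E\nabla F\|^2/4).
$$
With $G=\nabla F$, it bounds the last factor by $\E\det\big(I_d-\pi^4k^2(\nabla^2F)^2/8\big)^{-1/2}$. This is at most $\exp(\pi^4k^2h^2/8)$, since $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$ and $\pi^4/200<1/2$.
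\end{proof}

\begin{proposition}
\label{prop_upper}
For each $U>0$ there are constants $c_U,C_U$ and an integer $L_U\ge2$ such that, if $s\le2$, $k\|\Omega\|_\op\le c_U$, and $|y|\le U$, then
$$
r_k(y)\le\big\{1+6(\Delta_{L_Uk}-1)\big\}\,e^{J},\qquad
J=C_U\big\{k(\alpha+\beta)+k^2(\|\mu\|^2+\beta^2+\|\Omega\|^2)\big\}.
$$
\end{proposition}

\begin{proof}
We may assume that $\Delta_k<\infty$. For $z\in\R^d$, define
$$
g_z(X)=\frac1{\phi(y)}\begin{cases}\sqrt2\,e^{y^2S^2/2}\,\phi(2yS-z'\Theta)&\text{on }\cG,\\ \phi(0)&\text{on }\cG^c.\end{cases}
$$
Then $0\le g_z\le M_U$ for some constant $M_U\ge1$.

Fix a linearly independent sample of size $k$, and let $a=(yS_1,\ldots,yS_k)'$. Let $a_0$ and $B_0$ be the restrictions of $a$ and $B_k$ to the $l$ indices for which $|S_i-1|\le1/2$. Since $4/(1+x)\le1+1/x$ for $x>0$,
$$
a'B_k^{-1}a\ge a_0'B_0^{-1}a_0\ge4a_0'(B_0+I_l)^{-1}a_0-\|a_0\|^2 .
$$
The mean over $Z$ of the product of $\phi(2a_i-Z'\Theta_i)$ over those $l$ indices equals $p_{B_0+I_l}(2a_0)$, and $\det(B_0+I_l)\le2^l$ by Hadamard's inequality. Therefore
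$$
\frac{p_{B_k}(a)}{\phi(y)^k}\le D_k\,\E_Z\prod_{i=1}^kg_Z(X^{(i)}).
$$
Put $F(z)=\E[Sg_z(X)]=\Es(sg_z)$ and $L_U=\lceil4M_U\rceil$. Insert the last inequality into \eqref{eq_moment}, write $D_k=1+(D_k-1)$, and apply Lemma \ref{lem_thinning} to $sg_z$ for each $z$. This gives
\begin{equation}
\label{eq_transfer}
r_k(y)\le\E[F(Z)^k]+3(\Delta_{L_Uk}-1)\big(1+\E[F(Z)^k]\big).
\end{equation}

It remains to show that $\E[F(Z)^k]\le e^J$. For a real number $a$ and a unit vector $\theta$, the function $z\mapsto\sqrt2e^{a^2/2}\phi(2a-z'\theta)$ has Gaussian mean $\phi(a)$, and its gradient has Gaussian mean $a\phi(a)\theta$. So, by Lemma \ref{lem_elementary}(i,ii),
\begin{align*}
\E F(Z)&\le\{m_1(y)+\phi(0)\E[S;\cG^c]\}/\phi(y)\le1+C_U(\alpha+\beta),\\
\|\E\nabla F(Z)\|^2&=\|b_\cG(y)\|^2/\phi(y)^2\le C_U\big(\|\mu\|^2+\beta^2+\beta\|\Omega\|_\op\big).
\end{align*}
Further, $\nabla^2F(z)=\Es[\psi_z(X)\Theta\Theta']$ with $|\psi_z|\le C_U$. Hence $\|\nabla^2F\|_\op\le C_U\|\Omega\|_\op$ and
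$$
\|\nabla^2F(z)\|^2=\Es\big[\psi_z(X^{(1)})\psi_z(X^{(2)})(\Theta_1'\Theta_2)^2\big]\le C_U\|\Omega\|^2 .
$$
Now use $F^k\le e^{k(F-1)}$ and Lemma \ref{lem_gauss}, noting that $k^2\beta\|\Omega\|_\op\le c_Uk\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
(i) Write $\eps=\eps(L_Uk)$. Lemma \ref{lem_gain}, with $\lambda=1$, gives $k^2\|\Omega\|^2\le80\eps$. For small $\eps$, Proposition \ref{prop_upper} therefore applies and gives $r_k(y)\le1+C_U\eps$. In the other direction, Jensen's inequality, Bernoulli's inequality, and Lemma \ref{lem_elementary}(i) give $r_k(y)\ge r_1(y)^k\ge1-C_Uk(\alpha+\beta)$.

\smallskip
(ii) By \eqref{eq_scaling}, it suffices to treat $V=1$. Take $L=L_2$ and $\eps=\eps(Lk)$. Let $\Lambda$ be the distribution of $\exp(-\one'A_k^{-1}\one/k)$, weighted by $(\det A_k)^{-1/2}$; it is a finite measure on $[0,1]$. With $t=ky^2/2$ and $x_0=1/e$, formula \eqref{eq_moment} reads
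\begin{equation}
\label{eq_Laplace}
\frac{m_k(y)-\phi(y)^k}{\phi(0)^k}=\int x^t\dd\Lambda(x)-x_0^t .
\end{equation}
If $t\le2$ then $|y|\le2$, and \eqref{eq_Laplace} is at most $C\eps$ in absolute value by (i). The cases $t=0,1,2$ show that
$$
\Big|\int\mathrm d\Lambda-1\Big|+\Big|\int(x-x_0)\dd\Lambda\Big|+\int(x-x_0)^2\dd\Lambda\le C\eps .
$$
Uniformly in $t\ge2$, the number $tx_0^{t-1}$ is bounded and
$$
|x^t-x_0^t-tx_0^{t-1}(x-x_0)|\le C(x-x_0)^2,\qquad0\le x\le1 .
$$
Indeed, this is Taylor's theorem for $x\le1/2$, and it is trivial for $x>1/2$. Integrating it shows that \eqref{eq_Laplace} is $O(\eps)$ for all $t\ge2$ as well.

\smallskip
(iii) Denote the maximum by $\delta$; we may assume that it is smaller than a suitable absolute constant. Lemma \ref{lem_gain}, with $\lambda=s$, gives
\begin{equation}
\label{eq_step1}
k^2(\Delta_2-1)+k^2\|\Omega\|^2\le C\delta .
\end{equation}

We next gain a factor $k^{-1}$ in the first moment. Fix $y\in\{0,1,2\}$, put $W=f(y)/\phi(y)$, and consider the orthogonal decomposition $f(y)=m_1(y)+b(y)'Z+\zeta$. By Lemma \ref{lem_elementary}(iii) and \eqref{eq_step1}, $k^2\E\zeta^2\le C\delta$. Write
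$$
k(W-1)=G+k\zeta/\phi(y),\qquad G=k\{r_1(y)-1\}+k\,b(y)'Z/\phi(y).
$$
We have $\E(W^k-1)^2\le3\delta$, and $\min\{1,k|x-1|\}\le2|x^k-1|$ for $x\ge0$. Hence $\E\min\{1,G^2\}\le C\delta$. The variable $G$ is normal, possibly degenerate, so $\E G^4\le3(\E G^2)^2$, and the Paley--Zygmund inequality gives $\P(G^2\ge\frac12\E G^2)\ge1/12$. As $\delta$ is small, it follows that $\E G^2\le C\delta$. Consequently,
\begin{equation}
\label{eq_step2}
k^2\|b(y)\|^2+k^2\E(W-1)^2\le C\delta .
\end{equation}
Moreover,
$$
|W^k-1-k(W-1)|=\Big|(W-1)\sum_{l=0}^{k-1}(W^l-1)\Big|\le k\,|W-1|\,|W^k-1| ,
$$
and the mean of the right-hand side is at most $C\delta$ by the Cauchy--Schwarz inequality. Since $|\E W^k-1|\le\delta$, we conclude that
\begin{equation}
\label{eq_step3}
k\,|r_1(y)-1|\le C\delta,\qquad y=0,1,2 .
\end{equation}

Now $r_1(y)=\E q_y(S)$, where $q_y(x)=x\exp\{y^2(1-x^2)/2\}$. The case $y=0$ of \eqref{eq_step3} gives $k\alpha\le C\delta$, and then $\Delta_k=s^{-k}r_k(0)\le1+C\delta$. The function $q_1$ vanishes at $0$ and $\infty$ and has a unique, nondegenerate maximum at $x=1$. Thus $1-q_1(x)\ge c\min\{1,(x-1)^2\}$, and the case $y=1$ gives $k\,\E[(S-1)^2;S\le2]\le C\delta$. Since $q_2'(1)=-3$, the function $q_2(x)-1+3(x-1)$ is at least $-C(x-1)^2$ for $x\le2$; it is at least $x-1$ for $x>2$. The case $y=2$ therefore gives $k\,\E[S-1;S>2]\le C\delta$. Together, these show that $k\beta\le C\delta$.

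Finally, Lemma \ref{lem_elementary}(ii), \eqref{eq_step1}, and \eqref{eq_step2} give
$$
k^2\|\mu\|^2\le C\big\{k^2\|b(1)\|^2+(k\beta)^2+k\beta\cdot k\|\Omega\|\big\}\le C\delta .
$$

\smallskip
(iv) This is Lemma \ref{lem_projection} combined with \eqref{eq_scaling}. If $\Delta_k=\infty$, both sides are infinite.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_growth}]
By \eqref{eq_scaling}, the ratio in the definition of admissibility is a weighted average of $r_j(y/V)$. At $y=0$ it equals $r_j(0)$, so (a) follows from Theorem \ref{thm_main}(iv) with $k=\lfloor k_n/2\rfloor$. Part (b) follows from Theorem \ref{thm_main}(i,iii) and the monotonicity of $\eps_n(\cdot)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_sphere}]
By conditioning on $V$, we may assume that $\Xi$ is uniform on the sphere of radius $\sqrt d$. Lemma \ref{lem_projection} gives $k^2/d\le2\eps(Lk)$, so we may also assume that $k^2/d$ is small. Given the sample, $(\Xi'X^{(1)},\ldots,\Xi'X^{(k)})'$ has the density $u\mapsto(2\pi)^{-k/2}(\det A_k)^{-1/2}\chi(u'A_k^{-1}u)$, where
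$$
\chi(x)=\frac{(2/d)^{k/2}\,\Gamma(d/2)}{\Gamma((d-k)/2)}\,(1-x/d)_+^{\,p},\qquad p=\frac{d-k-2}2\ge\frac d4 .
$$
This density, and its analogue for a sample of size $2$, is continuous and is bounded by a multiple of the inverse square root of the Gram determinant. The first two paragraphs of the proof of Lemma \ref{lem_moment} therefore construct $f_{Y|\Xi}(y)$ and give
$$
\E\big[f_{Y|\Xi}(y)^k\big]=(2\pi)^{-k/2}\,\E\big[(\det A_k)^{-1/2}\chi(y^2\one'A_k^{-1}\one)\big].
$$
By Stirling's formula, the constant in $\chi$ is $1+O(k^2/d)$. Uniformly in $x\ge0$, we have $|(1-x/d)_+^p-e^{-px/d}|\le C/p$ and $|e^{-px/d}-e^{-x/2}|\le Ck/d$. So $|\chi(x)-e^{-x/2}|\le Ck^2/d$, and the moment above differs from $m_k(y)$ by at most $C(k^2/d)\,m_k(0)\le C\eps(Lk)\phi(0)^k$. Now apply Theorem \ref{thm_main}(ii).
\end{proof}

\section{Examples}
\label{sec_examples}

\subsection{A counterexample, and the log-concave distributions}

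\begin{example}
\label{ex_counter}
Fix $k\ge2$, and let $d_n>k$, $d_n\to\infty$, and $V=1$. Let $G_n\sim\cN_{d_n}(0,I_{d_n}/d_n)$, and let $e_1$ be the first coordinate vector. Take $X_n=G_n$ with probability $1-1/n$, and $X_n=e_1+n^{-3}G_n$ otherwise. Then \eqref{eq_C12} holds, and the characteristic function of $X_n$ is integrable along every line through the origin. For each $n$, the two-dimensional marginals of $X_n$ have uniformly bounded densities, so successive conditioning shows that $\E(\det A_{n,k})^{-1/2}<\infty$. Thus all hypotheses of Theorems 4.3 and 4.5 of \citet{BR} hold.

Fix $y$. For large $n$, the event $\{|e_1'Z_n-y|\le n^{-3},\ 1/2\le\|Z_n\|/\sqrt{d_n}\le2\}$ has probability at least $c_yn^{-3}$. On that event, the second component of the mixture contributes at least $cn^2$ to $f_{Y_n|\Xi_n}(y)$. Hence $\E[f_{Y_n|\Xi_n}(y)^2]\ge c_yn\to\infty$, and \eqref{eq_BR} fails at every $y$. The gap lies in their Lemma 4.2(iii), whose proof treats $X_n$ as an initial segment of $X_{n+1}$, and in the subsequent passage to the limit, which needs uniform integrability. Corollary \ref{cor_fixed}(b) supplies the missing hypothesis.
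\end{example}

We turn to log-concave data. These include the normal distributions, and the uniform distributions on balls and cubes of fixed size, that are treated in \citet[Section 3]{BR}.

\begin{theorem}
\label{thm_lc}
Let $X_n$ have a log-concave density, mean $0$, and covariance matrix $\Sigma_n$ with $\tr\Sigma_n=1$. Put $\tau_n=\|\Sigma_n\|$ and $\nu_n=\Var(\|X_n\|^2)$.
\begin{enumerate}[label={\rm(\roman*)}]
\item For every $V$ with finite negative moments of all orders, $\{k_n\}$ is admissible if and only if $k_n\tau_n\to0$. In particular, if $\Sigma_n=I_{d_n}/d_n$, the admissible sequences are exactly those with $k_n=o(\sqrt{d_n})$.
\item If $k\ge2$ and $k\tau_n\le c$, then $ck^2\tau_n^2\le\eps_n(k)\le C(k^2\tau_n^2+k\nu_n)$.
\item Let $V=1$, and suppose that $k_n\tau_n\to\kappa\in(0,\infty)$ and $\|\Sigma_n\|_\op+\nu_n=o(\tau_n)$. Then, for all $y\in\R$,
$$
\lim_{n\to\infty}\frac{\E[f_{Y_n|\Xi_n}(y)^{k_n}]}{\phi(y)^{k_n}}=\exp\big\{\tfrac14\kappa^2(y^2-1)^2\big\}.
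$$
\end{enumerate}
\end{theorem}

\begin{remark}
In the isotropic case, $\tau_n=d_n^{-1/2}$, and $\nu_n\le C(\log d_n)/d_n$ by \citet{K23}. So (iii) applies whenever $k_n\sim\kappa\sqrt{d_n}\to\infty$. It gives $r_{2k_n}(0)/r_{k_n}(0)^2\to e^{\kappa^2/2}$, which shows that the constant in Theorem \ref{thm_main}(iv) is sharp.

Recent preprints give $\nu_n\le C\tau_n^2$. This is due to \citet{KL} in the isotropic case and to \citet{Letwin} in general; it also follows from the proof of the Kannan--Lov\'asz--Simonovits conjecture presented by \citet{BKL}. Our proofs do not use these results. With them, $\nu_n$ can be deleted from the theorem, and $\eps_n(k)$ is of exact order $k^2\tau_n^2$. For isotropic log-concave data and fixed $k\ge2$, the uniform error in \eqref{eq_BR} is then of exact order $d_n^{-1}$, whereas the bound in \citet[Theorem 4.5]{BR} is of order $d_n^{-1/2}$.
\end{remark}

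\subsection{Proofs}

We use three known facts about a centered log-concave vector $X$ with covariance matrix $\Sigma$.

\begin{enumerate}[label=(F.\arabic*)]
\item \label{F1} For $w\ne0$, $\E\exp\{c|w'X|/(w'\Sigma w)^{1/2}\}\le2$ \citep{Borell}. By Minkowski's inequality, it follows that $\E(X'MX)^p\le C_p\{\tr(M\Sigma)\}^p$ for $M\succeq0$ and $p\ge1$.
\item \label{F2} Linear images of $X$ are log-concave, and a log-concave density on $\R^q$ with identity covariance matrix is bounded by a constant depending only on $q$ \citep[Section 5]{LV}.
\item \label{F3} For smooth $g$, $\Var g(X)\le C\|\Sigma\|\,\E\|\nabla g(X)\|^2$ \citep{LeeV}. By \citet{GM}, this implies that $\P\big(\big|\|X\|-\E\|X\|\big|>x\big)\le C\exp(-cx/\|\Sigma\|^{1/2})$.
\end{enumerate}

\begin{lemma}
\label{lem_lc}
In the setting of Theorem \ref{thm_lc}, we have $\nu\le C\tau$, $\P(S>2)\le C\tau^6$, and $\Sigma\preceq Cs\,\Omega$. If $N\ge1$ and $N\|\Sigma\|_\op\le c$, then also:
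\begin{enumerate}[label={\rm(\alph*)},nosep]
\item $\E\|P^\perp X\|^{-12}\le C$ for every orthogonal projection $P$ of rank less than $N$.
\item $\alpha+\beta\le C(\nu+\tau^2)$, $\ \|\mu\|^2\le C\|\Sigma\|_\op(\nu+\tau^2)$, and $\Omega\preceq C\Sigma$.
\item $\Delta_N\le\exp(CN^2\tau^2)$.
\item $m_j(u)\le(C/u^2)^j$ for all $u\ne0$ and $j\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \ref{F3}, $\nu\le C\tau$ and $\Var\|X\|\le C\tau$. For small $\tau$ we thus have $\E\|X\|\ge3/4$, and the bound on $\P(S>2)$ follows from \ref{F3}; for other $\tau$ it is trivial. By the Cauchy--Schwarz inequality and \ref{F1},
$$
(u'\Sigma u)^2\le\E[S^3(u'X)^2]\;\E[\|X\|^3(u'X)^2]\le Cs\,(u'\Omega u)(u'\Sigma u),
$$
so $\Sigma\preceq Cs\,\Omega$.

(a) We reduce to marginals of fixed dimension, a standard device; cf.\ \citet[Lemma 3.2]{K26}. Take $c\le1/26$. The nonzero eigenvalues $\lambda_i$ of $P^\perp\Sigma P^\perp$ have sum $\ell\ge1/2$, and each is at most $\ell/13$. We can write $\|P^\perp X\|^2=\sum_i\lambda_iW_i^2$, where $W$ is log-concave with identity covariance matrix. The vector $(13\lambda_i/\ell)_i$ has entries in $[0,1]$ and sum $13$, so it is a convex combination of indicator vectors of sets $I$ of size $13$. By convexity of $x^{-6}$,
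$$
\E\|P^\perp X\|^{-12}\le26^6\max_{|I|=13}\E\|W_I\|^{-12},
$$
which is bounded by \ref{F2}.

(b) By (a), $\E S^{12}\le C$, and so $\E[S^2;S>2]\le C\tau^3$. On $\{S\le2\}$,
$$
|S-1|\le C\big|\|X\|^2-1\big|,\qquad\big|S-1+\tfrac12(\|X\|^2-1)\big|\le C(\|X\|^2-1)^2,
$$
while on $\{S>2\}$ both left-hand sides are at most $S$. Hence $\alpha+\E(S-1)^2\le C(\nu+\tau^2)$. This bounds $\beta$ and, since $\mu=\E[(S-1)X]$, it also gives the bound on $\|\mu\|^2$. Finally, $s\ge1$ by Jensen's inequality, so $u'\Omega u\le\E[S^3(u'X)^2]\le Cu'\Sigma u$.

(c) Let $P_i$ be the projection onto the span of the first $i$ sample vectors, and let $T_i=\tr(P_i\Sigma)$. Condition on these vectors, write $X$ for the next one, and set
$$
w=\frac{D_{i+1}}{D_i}=\frac{\|X\|}{\|P_i^\perp X\|},\qquad
\eta=T_{i+1}-T_i=\frac{X'P_i^\perp\Sigma P_i^\perp X}{\|P_i^\perp X\|^2}\le\|\Sigma\|_\op .
$$
By (a), \ref{F1}, and the Cauchy--Schwarz inequality, there is an absolute constant $K$ such that
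\begin{align*}
\Es(w-1)&\le\E\big[\|P_iX\|^2\,\|P_i^\perp X\|^{-3}\big]\le KT_i,\\
\Es(w\eta)&\le\E\big[X'P_i^\perp\Sigma P_i^\perp X\,\|P_i^\perp X\|^{-3}\big]\le K\tau^2 .
\end{align*}
Take $c\le1/K$. For $0\le t\le KN$ we have $e^{t\eta}\le1+2t\eta$, and hence $\Es(we^{t\eta})\le\exp(KT_i+2Kt\tau^2)$. With $t_i=K(N-i)$, removing the conditioning gives
$$
\Es\big[D_{i+1}e^{t_{i+1}T_{i+1}}\big]\le e^{2K^2N\tau^2}\,\Es\big[D_ie^{t_iT_i}\big].
$$
Iterating from $i=0$ to $N-1$ proves (c).

(d) Let $R=X^{(1)}+\cdots+X^{(j)}$. Then $\one'A_j^{-1}\one\ge j^2/(\one'A_j\one)=j^2/\|R\|^2$. Using $e^{-x}\le(j/x)^j$ in \eqref{eq_moment}, we obtain
$$
m_j(u)\le(ju^2)^{-j}\,\big(\E(\det A_j)^{-1}\big)^{1/2}\big(\E\|R\|^{4j}\big)^{1/2}.
$$
By (a) and successive conditioning, $\E(\det A_j)^{-1}\le C^j$. By \ref{F1}, $\E\exp\{c|w'R|/(w'\Sigma w)^{1/2}\}\le2^j$, so $\E(w'R)^{4j}\le(Cj)^{4j}(w'\Sigma w)^{2j}$. Take $w=Z$ and average. The left-hand side becomes $(4j-1)!!\,\E\|R\|^{4j}\ge(cj)^{2j}\,\E\|R\|^{4j}$, and on the right-hand side
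$$
\E(Z'\Sigma Z)^{2j}\le\E e^{2jZ'\Sigma Z}=\det(I_d-4j\Sigma)^{-1/2}\le e^{4j}.
$$
Thus $\E\|R\|^{4j}\le(Cj)^{2j}$, which proves (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lc}]
(ii) Since $\|\Sigma\|_\op\le\tau$, the upper bound follows from Lemma \ref{lem_lc}(b,c) with $N=k$. For the lower bound we may assume that $\eps(k)\le1/500$. Lemma \ref{lem_gain}, with $\lambda=1$ and with $\lfloor k/2\rfloor$ in place of $k$, gives $k^2\|\Omega\|^2\le C\eps(k)$. Also $\tau\le Cs\|\Omega\|$ and $s\le2$.

\smallskip
(i) If $\{k_n\}$ is admissible, then $\max_{j\le k_n}|s^j\Delta_j-1|\to0$. Lemma \ref{lem_gain}, with $\lambda=s$, gives $k_n\|\Omega\|\to0$, and so $k_n\tau_n\to0$.

Conversely, let $k_n\tau_n\to0$. By (ii) and the bound $\nu\le C\tau$, we have $\eps_n(Lk_n)\to0$ for every $L$. Theorem \ref{thm_main}(i) then shows that $\max_{j\le k_n}\sup_{|u|\le U}|r_j(u)-1|\to0$ for every $U$. This settles the case $y=0$. For $y\ne0$, put $u=|y|/V$ and $a=\E[u\phi(u)]>0$. The ratio to be studied is $\E[u^jm_j(u)]/\E[u^j\phi(u)^j]$, and its denominator is at least $a^j$. On $\{u>U\}$, both integrands are at most $(C/U)^j$, by Lemma \ref{lem_lc}(d). So the ratio differs from $1$ by at most
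$$
\sup_{|x|\le U}|r_j(x)-1|+\big(C/(aU)\big)^j .
$$
Take the maximum over $j\le k_n$, let $n\to\infty$, and then let $U\to\infty$.

\smallskip
(iii) Write $k=k_n$. Since $\tau^2\le\|\Sigma\|_\op=o(\tau)$, we have $\tau\to0$ and $k\|\Sigma\|_\op\to0$. So Lemma \ref{lem_lc} applies, for large $n$, with $N$ any fixed multiple of $k$. Together with Proposition \ref{prop_upper}, it shows that $r_{2k}(y)$ is bounded. Therefore $W^k$ is uniformly integrable, where $W=f(y)/\phi(y)$, and it suffices to find its limit in distribution.

By \eqref{eq_bH}, the expansion of $f(y)$ in Hermite polynomials of $Z$ begins
$$
f(y)=m_1(y)+b(y)'Z+\tfrac12\{Z'H(y)Z-\tr H(y)\}+\zeta,
$$
where $\E\zeta^2=m_2(y)-m_1(y)^2-\|b(y)\|^2-\frac12\|H(y)\|^2$. Let $\rho=\Theta_1'\Theta_2$. Carrying the expansion in the proof of Lemma \ref{lem_elementary}(iii) one term further gives
$$
\Big|p_{B_2}(a)-\sum_{l=0}^2\frac{\rho^l}{l!}\,\phi^{(l)}(a_1)\phi^{(l)}(a_2)\Big|\le C|\rho|^3D_2 .
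$$
By \ref{F1}, $\E({X^{(1)}}'X^{(2)})^6\le C\,\E(X'\Sigma X)^3\le C\tau^6$. Since $\P(S>2)\le C\tau^6$, it follows that $\E\rho^6\le C\tau^6$. Hence
$$
\E\zeta^2\le C(\E\rho^6)^{1/2}\big(\E(\det A_2)^{-1}\big)^{1/2}\le C\tau^3 .
$$
By Lemmas \ref{lem_elementary} and \ref{lem_lc}(b), $m_1(y)-\phi(y)$ and $\|b(y)\|$ are $o(\tau)$.

Next, $H(y)-\phi''(y)\Sigma=\E[g(S)XX']$, where $g(x)=x^3\phi''(yx)-\phi''(y)$. Since $S\cip1$ and $\E S^{12}\le C$, we have $\E[g(S)^2]\to0$. By the Cauchy--Schwarz inequality,
$$
\|H(y)-\phi''(y)\Sigma\|^2=\E\big[g(S_1)g(S_2)({X^{(1)}}'X^{(2)})^2\big]\le C\tau^2\,\E[g(S)^2]=o(\tau^2).
$$
Collecting these estimates, we find that
$$
k(W-1)-\tfrac12k(y^2-1)(Z'\Sigma Z-1)\cip0 .
$$
As $\|\Sigma\|_\op=o(\tau)$, Lyapunov's theorem shows that $(Z'\Sigma Z-1)/\tau$ converges in distribution to $\cN_1(0,2)$. So $k(W-1)$ converges in distribution to $G\sim\cN_1(0,\frac12\kappa^2(y^2-1)^2)$. Since $k\to\infty$, $W^k$ converges in distribution to $e^G$, whose mean is the stated limit.
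\end{proof}

\section{Concluding remarks and open problems}
\label{sec_conclusions}

The moments of the conditional density are governed by the single quantity $\eps(k)$. For fixed $k$ it gives the exact error for all normal scale mixtures, and for growing $k$ it identifies $\sqrt{d_n}$ as the threshold.

The criterion in Corollary \ref{cor_growth}(b) is exact for Gaussian modulators. For arbitrary $V$ we have the necessary condition $k_n=o(\sqrt{d_n})$, the bound \eqref{eq_uniform}, and a complete answer for log-concave data. We do not have an exact criterion for growing $k$ when both $V$ and the data are arbitrary. The best value of $L_U$ in Theorem \ref{thm_main}(i) is also unknown to us.

Corollary \ref{cor_sphere} has no converse in general: if $X\sim\cN_d(0,I_d/d)$ and $\Xi$ is uniform on the sphere of radius $\sqrt d$, then $f_{Y|\Xi}=\phi$ exactly. It would be of interest to find the quantity that replaces $\eps(k)$ for that modulator. Finally, we have not treated growing powers of the distribution function, or a growing number of modulators, both of which are also raised by \citet{BR}.

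\end{document}
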